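\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\one}{\mathbf 1}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\av}{av}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{propo}[theo]{Proposition}

\title{The elliptic law for free compressions:\\ total variation rates and the domain of attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the Brown measures of rescaled free compressions of any centered random variable with finite nonzero variance converge to an elliptic law. No $R$-diagonality is assumed. Unless the variable is a multiple of a self-adjoint one, the convergence holds in total variation, and a finite moment of order $p\in(2,4]$ gives the rate $s^{-(p-2)/4}$ in the compression ratio $s$. This exponent is optimal. Among variables with a finite logarithmic moment, we also determine the exact domain of attraction of each elliptic law.
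\end{abstract}

\section{Introduction}

This paper concerns the Brown measure of the compression $\pi_s(x)=[P_sxP_s]$ of a random variable $x$ by a free projection of small trace $1/s$. Campbell, O'Rourke and Renfrew \cite{COR} described these measures for bounded $R$-diagonal $x$, related them to repeated differentiation of polynomials, and proved limit theorems for the resulting flow of rotationally invariant measures. Kargin \cite[Theorem 1.1]{Kar} showed that if $x$ is $R$-diagonal and $\ph(|x|^2)=1$, then the Brown measure of $\sqrt s\,\pi_s(x)$ tends weakly to the uniform law on the unit disc.

In random matrix terms, $\pi_s(x)$ models a corner of $UXU^*$ with $U$ Haar unitary. The $R$-diagonal case corresponds to matrices invariant under independent left and right rotations, as in the truncations of \cite{ZS}. There the Brown measure is given by the formula of Haagerup, Larsen and Schultz \cite{HL,HS}, which underlies \cite{COR,Kar} and the work on stable and infinitely divisible $R$-diagonal elements in \cite{KT,KPZ}. For general bounded centered $x$, the $*$-moments of $\sqrt s\,\pi_s(x)$ tend to those of an elliptic element, whose Brown measure is known \cite{BL}. This does not determine the limit of the Brown measures, which depend discontinuously on $*$-moments \cite{Sn}.

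For $|\gamma|\le1$ put $\Phi_\gamma\zeta=\zeta+\gamma\bar\zeta$. The \emph{elliptic law} $\cE_\gamma$ is the image under $\Phi_\gamma$ of the uniform law on the unit disc. It is uniform on a solid ellipse if $|\gamma|<1$, and it is a semicircle law on a segment if $|\gamma|=1$. Write $\dtv(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$. We begin with variables of finite variance.

\begin{theo}\label{T1}
Let $x\in L^2(\cA,\ph)$ satisfy $\ph(x)=0$ and $\ph(|x|^2)=1$, and put $\gamma=\ph(x^2)$. Then the Brown measure $\mu_s$ of $\sqrt s\,\pi_s(x)$ converges weakly to $\cE_\gamma$ as $s\to\infty$. If $|\gamma|<1$, then
\[
\dtv(\mu_s,\cE_\gamma)\le C_\gamma\,\Big[\ph\big(|x|^2\min(1,|x|^2/s)\big)\Big]^{1/2},\qquad s\ge1,
\]
where $C_\gamma$ depends only on $\gamma$. The right side tends to $0$, and for $2<p\le4$ it is at most $C_\gamma\,\ph(|x|^p)^{1/2}s^{-(p-2)/4}$.
\end{theo}

We have $|\gamma|=1$ only when $x$ is a multiple of a self-adjoint variable. An $R$-diagonal $x\in L^2$ has $\ph(x)=\ph(x^2)=0$, so Theorem \ref{T1} contains Kargin's theorem, with total variation in place of weak convergence. The exponent of $s$ cannot be improved. In particular, a third moment is not enough for the rate $s^{-1/2}$.

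\begin{theo}\label{T2}
There are variables as in Theorem \ref{T1}, with $\gamma=0$, of the following two kinds.

\textup{(a)} For each $p\in(2,4)$, a variable $x\in L^p$ such that $\mu_s(\{|z|>1\})\ge s^{-(p-2)/4}/(3\log s)$ along a sequence $s\to\infty$.

\textup{(b)} A bounded $x$ such that $\dtv(\mu_s,\cE_0)\ge c\,s^{-1/2}$ for some $c>0$ and all $s\ge1$.
\end{theo}

Finite variance is not necessary for an elliptic limit. We can give the exact condition within the algebra $\cA^\Delta=\{x:\ph(\log^+|x|)<\infty\}$, on which Brown measures are defined.

\begin{theo}\label{T3}
For $x\in\cA^\Delta$ and $|\gamma|\le1$, the following are equivalent.

\textup{(i)} For some $a_s>0$ and $b_s\in\C$, the Brown measure of $s\,(\pi_s(x)-b_s)/a_s$ converges weakly to $\cE_\gamma$ as $s\to\infty$.

\textup{(ii)} The variable $x$ is non-scalar and belongs to $L^1$. Moreover, with $x_0=x-\ph(x)$ and $x_r=x_0\one_{\{|x_0|\le r\}}$ for $r>0$, the function $V(r)=\ph(|x_r|^2)$ varies slowly and $\ph(x_r^2)/V(r)\to\gamma$ as $r\to\infty$.

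In this case one may take $b_s=\ph(x)$ and any $a_s\to\infty$ with $sV(a_s)/a_s^2\to1$. If $|\gamma|<1$, the convergence in \textup{(i)} holds in total variation.
\end{theo}

For self-adjoint $x$, the equivalence is the free central limit theorem of Pata \cite{Pata}; see also \cite{BP}. Convergence of densities in that setting was discovered by Bercovici and Voiculescu \cite{BV} and developed in \cite{Wang,CG}. The implication (i)$\Rightarrow$(ii) meets an additional difficulty here. Its hypothesis concerns eigenvalues and its conclusion concerns singular values, and for a general operator the former give no upper bound on the latter.

Theorems \ref{T1} and \ref{T3} follow from a result of Lindeberg--Feller type, in which the variable may change with $s$. For $\xi\in\cA^\Delta$ and $s\ge1$, let $\xi^\circ=\xi\one_{\{|\xi|\le1\}}$ and
\begin{gather*}
m_1=s\ph(\xi^\circ),\qquad m_2=s\ph\big((\xi^\circ)^2\big),\qquad \sigma=s\ph(|\xi^\circ|^2),\qquad \kappa=\big[s\ph(\min(|\xi|^4,1))\big]^{1/2},\\
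\delta_\gamma(\xi,s)=|m_1|+|m_2-\gamma|+|\sigma-1|+\kappa .
\end{gather*}

\begin{theo}\label{T4}
\textup{(a)} If $|\gamma|<1$, then $\dtv(\mu_{s\pi_s(\xi)},\cE_\gamma)\le C_\gamma\,\delta_\gamma(\xi,s)$ for all $\xi\in\cA^\Delta$ and $s\ge1$.

\textup{(b)} Let $|\gamma|\le1$, $\xi_n\in\cA^\Delta$ and $s_n\to\infty$. The Brown measures of $s_n\pi_{s_n}(\xi_n)$ converge weakly to $\cE_\gamma$ if and only if $\delta_\gamma(\xi_n,s_n)\to0$.
\end{theo}

For integer $s$, the variable $s\pi_s(\xi)$ has the same Brown measure as a sum of $s$ free copies of $\xi$ (see Appendix \ref{app}). These results are therefore also limit theorems for free sums.

In place of the $S$-transform we use Hermitian reduction, as in \cite{BSS}, and subordination for convolution powers, due to Belinschi and Bercovici \cite{BB} in the scalar case and to Anshelevich, Belinschi, F\'evrier and Nica \cite{ABFN} in the operator-valued case. These tools express the logarithmic potential of the compression through a concave function of three real variables. For part (a) we compare this function with a quadratic polynomial, up to a thin layer at the edge of the ellipse. For necessity in (b), we show that the minimum value of the limiting potential bounds a certain parameter from below, and that its curvature bounds the same parameter from above. For the elliptic law the two bounds coincide, which forces Lindeberg's condition.

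Section \ref{prelim} fixes notation and states the subordination result. Section \ref{proofs} proves the four theorems. Appendix \ref{app} derives subordination in the form needed for unbounded variables.

\section{Preliminaries and Notation}\label{prelim}

\subsubsection*{Basic notions}
Random variables are operators affiliated with a von Neumann algebra $\cA$ with a faithful normal tracial state $\ph$. We enlarge $\cA$ when a free projection is needed. The compression $\pi_s(a)$ is affiliated with $P_s\cA P_s$, and everything attached to it is computed with the trace $\tilde\ph=s\ph$. The \emph{rank} of an operator is the trace of its support projection. For bounded $\xi$ and $y=s\pi_s(\xi)$, the free cumulants of $(y,y^*)$ are $s$ times those of $(\xi,\xi^*)$ \cite[Theorem 14.10]{NS}.

Let $\HH=\C\times(0,\infty)\subset\R^3$, with the Euclidean inner product $\langle\cdot,\cdot\rangle$, and identify $\C$ with the horizontal plane. Put $q^\dagger=q/|q|^2$ and $q_0=(0,1)$. The average of a function $f$ over $\{|z|<R\}$ is denoted $\av_Rf$.

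\subsubsection*{Brown measure and Hermitian reduction}
For $a\in\cA^\Delta$ and $\eta\ge0$ let
\[
u_a(z,\eta)=\tfrac12\ph\log(|a-z|^2+\eta^2).
\]
We use the following facts from \cite[Section 2]{HS}. The Fuglede--Kadison determinant is multiplicative on $\cA^\Delta$. The functions $u_a(\cdot,\eta)$ are subharmonic. The Brown measure $\mu_a=\frac1{2\pi}\nabla^2u_a(\cdot,0)$ is a probability measure that integrates $\log^+|z|$, and $u_a(z,0)=\int\log|z-t|\,d\mu_a(t)$.

On $\HH$ define $G_a=\nabla u_a$ and $F_a=G_a^\dagger$. Both take values in $\HH$. With
\[
B(z,\eta)=\begin{pmatrix}i\eta&z\\ \bar z&i\eta\end{pmatrix},\qquad X_a=\begin{pmatrix}0&a\\a^*&0\end{pmatrix},\qquad \mathbf G_a(b)=(\mathrm{id}\otimes\ph)(b-X_a)^{-1},
\]
we have $B(q)^*B(q)=|q|^2$, and block inversion gives
\begin{equation}\label{herm}
\mathbf G_a(B(q))=B(G_a(q))^*,\qquad \mathbf G_a(B(q))^{-1}=B(F_a(q)).
\end{equation}
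Thus $|G_a(z,\eta)|\le1/\eta$. By the Neumann series, all the $G_a$ extend holomorphically to one complex neighborhood of $\HH$, with local bounds independent of $a$. If $a-a'$ is the sum of an operator of norm at most $\eps$ and one of rank at most $\eps$, the resolvent identity gives
\begin{equation}\label{pert}
|G_a(z,\eta)-G_{a'}(z,\eta)|\le C\eps(\eta^{-1}+\eta^{-2}).
\end{equation}

\subsubsection*{Subordination}
\begin{propo}\label{sub}
Let $\xi\in\cA^\Delta$, $s>1$, $y=s\pi_s(\xi)$, and $H(\omega)=s\omega-(s-1)F_\xi(\omega)$ for $\omega\in\HH$. Then $H$ maps $H^{-1}(\HH)$ bijectively onto $\HH$, with inverse $\omega(q)=(q+(s-1)F_y(q))/s$. On $H^{-1}(\HH)$,
\begin{equation}\label{subeq}
G_y\circ H=G_\xi,\qquad u_y\circ H=s\,u_\xi+(s-1)\log|G_\xi| .
\end{equation}
If $s\ge3$, then
\begin{equation}\label{mono}
\langle F_y(q)-F_y(q'),q-q'\rangle\ge\tfrac14|q-q'|^2,\qquad q,q'\in\HH .
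\end{equation}
\end{propo}

For bounded $\xi$, the first identity in \eqref{subeq} is a case of \cite[Theorem 8.4]{ABFN}. The second is analogous to a determinant formula of Bercovici and Zhong \cite{BZ}. Inequality \eqref{mono} comes from a Lipschitz estimate for $H$, of a kind going back to Biane \cite{Bia}; see \cite{Bel} for related operator-valued results. Appendix \ref{app} contains a proof of the proposition.

\subsubsection*{The elliptic law}
Let $U(z)=\int\log|z-t|\,d\cE_\gamma(t)$. This function is continuous, and its form on the support is classical. If $|\gamma|<1$, then $U(z)=\frac12\langle z,\Phi_\gamma^{-1}z\rangle-\frac12$ on the ellipse. If $\gamma=1$, then $U(t)=t^2/4-\frac12$ for $t\in(-2,2)$, and $U$ is smooth up to this interval from either side, with normal derivative $\sqrt{1-t^2/4}$. The other cases with $|\gamma|=1$ follow by rotation. In every case,
\begin{equation}\label{Umin}
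U(0)=-\tfrac12,\quad\text{and for }|\zeta|<1,\ \ U(z)-\langle\zeta,z\rangle\text{ has a strict local minimum at }z=\Phi_\gamma\zeta .
\end{equation}

\section{Proofs of Main Results}\label{proofs}

\subsection*{Small singular values of a compression}

\begin{lemma}\label{wegner}
Let $\xi\in\cA^\Delta$, $s\ge3$ and $y=s\pi_s(\xi)$. There is $z_y\in\C$ such that $|G_y(z,\eta)|\le8/|z-z_y|$ on $\HH$. Consequently, for all $R,\eta>0$,
\begin{equation}\label{W}
\av_R|u_y(\cdot,\eta)-u_y(\cdot,0)|\le16\,\eta/R .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{mono}, $|q-q'|\le4|F_y(q)|+4|F_y(q')|$. A minimizing sequence for $|F_y|$ is therefore bounded. If $q_*$ is a limit point of it, then $|q-q_*|\le8|F_y(q)|=8/|G_y(q)|$ for all $q$. Let $z_y$ be the horizontal part of $q_*$. To get \eqref{W}, integrate in $\eta$ and use $\av_R|z-z_y|^{-1}\le2/R$.
\end{proof}

\subsection*{A concave potential}

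For $\omega=(w,v)\in\HH$ we use the coordinates $D=|\omega|^{-2}$ and $\zeta=Dw$. Thus $\zeta$ is the horizontal part of $\omega^\dagger$, and $D=|\omega^\dagger|^2$. These coordinates range over the convex set
\[
\cP=\{(\zeta,D):\ \tau:=D-|\zeta|^2>0\}.
\]
Given $\xi$ and $s$, define
\[
\ell(\zeta,D)=2s\big(u_\xi(\omega)-\log|\omega|\big)=s\,\ph\log\big(1-\bar\zeta\xi-\zeta\xi^*+D\xi^*\xi\big).
\]
Subscripts $\zeta,\bar\zeta,D$ denote derivatives, the first two in the sense of Wirtinger. Set
\[
\Theta=D\ell_D,\qquad S=2\langle\zeta,\ell_{\bar\zeta}\rangle+\Theta,\qquad J=(1-S/s)(1-\Theta/s)+D|\ell_{\bar\zeta}|^2/s^2 .
\]
The chain rule gives $G_\xi(\omega)=(1-S/s)\,\omega^\dagger+D\ell_{\bar\zeta}/s$, whence $|G_\xi|^2=DJ$. Let $\Gamma$ be the horizontal part of $G_\xi$. Substituting into Proposition \ref{sub}, we find $H(\omega)=\theta\omega+Z$, where
\begin{equation}\label{exact}
\theta=\frac{(1-S/s)(1-\Theta)+D|\ell_{\bar\zeta}|^2/s}{J},\qquad Z=-\Big(1-\frac1s\Big)\frac{\ell_{\bar\zeta}}J,\qquad \Gamma=\Big(1-\frac Ss\Big)\zeta+\frac{D\ell_{\bar\zeta}}s .
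\end{equation}
So $H(\omega)\in\HH$ exactly when $\theta>0$, and then
\begin{equation}\label{value}
2u_y(H(\omega))=\ell-\log D+(s-1)\log J .
\end{equation}

\begin{lemma}\label{ell}
\textup{(a)} The function $\ell$ is smooth and concave. On a compact set $K\subset\cP$, its derivatives of order $j\ge2$ are bounded by $C_{K,j}\,\ell_D(0,1)$.

\textup{(b)} At $\zeta=0$, with $\varrho=(1+D|\xi|^2)^{-1}$ and $A=1-\varrho$,
\begin{gather}
\Theta=s\ph(A),\qquad D\Theta_D=s\ph(A\varrho),\qquad D^2\ell_{DD}=-s\ph(A^2),\label{axis}\\
D|\ell_{\bar\zeta D}|^2\le\Theta_D\,(\ell_D+\ell_{\zeta\bar\zeta}).\label{CS}
\end{gather}

\textup{(c)} Suppose that $\sigma\le3$ and $\kappa\le1$, and let $Q=\sigma\tau-2\re(m_1\bar\zeta)-\re(m_2\bar\zeta^2)$. On $\cP\cap\{D\le2\}$, the derivatives of $\ell-Q$ of order $j=1,2$ are bounded by $C(\kappa+\kappa^2\tau^{-j})$, with $C$ absolute.
\end{lemma}

\begin{proof}
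(a) Let $W$ be the column with entries $W_1=(1+|\xi|^2)^{-1/2}$ and $W_2=\xi W_1$, so that $W^*W=1$. Let $M=\left(\begin{smallmatrix}1&-\bar\zeta\\-\zeta&D\end{smallmatrix}\right)$, a positive matrix with $\|M^{-1}\|\le(1+D)/\tau$. By multiplicativity of the determinant, $\ell=\ell(0,1)+s\ph\log(W^*MW)$. Along a line on which $M$ has derivative $\dot M$, the $j$th derivative of $\ell$ is
\begin{equation}\label{der}
(-1)^{j-1}(j-1)!\;s\,\ph\Big[\big((W^*MW)^{-1}W^*\dot MW\big)^j\Big].
\end{equation}
This is nonpositive for $j=2$. Since $\dot M_{11}=0$, we have $\|W^*\dot MW\|_2\le3\|\dot M\|\,\|W_2\|_2$. Also $s\|W_2\|_2^2=\ell_D(0,1)$. H\"older's inequality gives the bound.

(b) Put $Y=\xi\varrho^{1/2}$, a bounded operator. Differentiation gives \eqref{axis} and
\[
\ell_D=s\ph(YY^*),\qquad \ell_{\zeta\bar\zeta}=-s\ph(\varrho YY^*),\qquad D\ell_{\bar\zeta D}=s\ph\big(A^{1/2}Y\cdot\varrho^{1/2}A^{1/2}\big).
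\]
By Cauchy--Schwarz, $D^2|\ell_{\bar\zeta D}|^2\le s\ph(AYY^*)\cdot s\ph(A\varrho)$, which is \eqref{CS}.

(c) Let $\xi'=\xi\one_{\{|\xi|\le1/10\}}$, and mark the objects built from $\xi'$ with a prime. Both $\xi-\xi'$ and $W-W'$ have rank at most $r=\ph(\one_{\{|\xi|>1/10\}})\le10^4\kappa^2/s$. The trace in \eqref{der} equals $(\mathrm{Tr}\otimes\ph)[(\Pi\dot M)^j]$, where $\Pi=W(W^*MW)^{-1}W^*$. Both $\Pi$ and $\Pi'$ have norm at most $3/\tau$, and $\Pi-\Pi'$ has rank at most $4r$. Hence the derivatives of $\ell-\ell'$ of order $j=1,2$ are $O(\kappa^2\tau^{-j})$.

Now treat $\zeta,\bar\zeta,D$ as independent complex variables of modulus less than $3$, and expand the logarithm in $\ell'$. The terms of degree at most two in $\xi',\xi'^*$ give $Q'$, whose coefficients differ from those of $Q$ by $O(sr)=O(\kappa^2)$. A word of degree $d\ge3$ has trace at most $10^{3-d}\ph(|\xi'|^3)$ in modulus. The remaining terms are thus bounded in total by
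\[
10^3s\,\ph(|\xi'|^3)\sum_{j\ge1}0.63^j/j\le C\sigma^{1/2}\kappa .
\]
Cauchy's estimates complete the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{T4}(a)}

Write $\delta=\delta_\gamma(\xi,s)$ and $y=s\pi_s(\xi)$. We may assume that $\delta$ is smaller than a constant depending on $\gamma$. Since $\sigma^2\le s\kappa^2$, we then have $1/s\le4\delta^2$.

The expressions \eqref{exact} are rational in $\zeta,\bar\zeta,D,\nabla\ell,1/s$. At $1/s=0$ they reduce to $1-\Theta$, $-\ell_{\bar\zeta}$ and $\zeta$, and $J$ reduces to $1$. By Lemma \ref{ell}(c), in the region $D\le2$, $\tau\ge\delta$, the three functions
\begin{equation}\label{errors}
\theta-(1-D),\qquad Z-\Phi_\gamma\zeta,\qquad \Gamma-\zeta
\end{equation}
are bounded by $C_0\delta$, and their first derivatives by $C_0(\delta+\delta^2/\tau^2)$. Here $C_0\ge1$ is absolute.

Choose $K\ge2C_0$ large in terms of $\gamma$, and then $\delta$ small in terms of $K$. Put
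\[
\mathbb D'=\{|\zeta|^2<1-3K\delta\},\qquad E(\zeta)=\delta+\frac{\delta^2}{(1-|\zeta|^2)^2}.
\]
Then $E\le\delta+K^{-2}$ on $\mathbb D'$, and $\int_{\mathbb D'}E\le2\pi\delta$. If $\zeta\in\mathbb D'$ and $|D-1|\le K\delta$, then $\tau\ge\frac23(1-|\zeta|^2)\ge\delta$. On this interval of $D$, the function $\theta$ changes sign and $\theta_D\le-\frac12$. It therefore has a unique zero $D(\zeta)$ there, which is smooth in $\zeta$ and satisfies $|\nabla D|\le CE$. The maps $z(\zeta)=Z(\zeta,D(\zeta))$ and $g(\zeta)=\Gamma(\zeta,D(\zeta))$ satisfy
\[
|z(\zeta)-\Phi_\gamma\zeta|\le C_0\delta,\qquad \|dz-\Phi_\gamma\|\le CE,\qquad \|dg-I\|\le CE,
\]
with $C$ absolute. The symmetric map $\Phi_\gamma$ has eigenvalues $1\pm|\gamma|$, and our choices ensure $CE\le(1-|\gamma|)/2$. Since $\mathbb D'$ is convex, $z$ is a diffeomorphism of $\mathbb D'$ onto an open set $\mathcal O$. This set lies in the ellipse, because $|\Phi_\gamma^{-1}z(\zeta)|\le1-\frac32K\delta+C_0\delta/(1-|\gamma|)<1$.

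At a point of the surface $D=D(\zeta)$, the vertical component $v\theta$ of $H$ vanishes and has nonzero gradient. The restriction of $H$ to the surface is $z$. So $H$ is a local diffeomorphism of $\R^3$ at that point. Compose $su_\xi+(s-1)\log|G_\xi|$ with the local inverse of $H$. The result is smooth near $(z(\zeta),0)$. By \eqref{subeq} it equals $u_y$ for $\eta>0$, and by monotone convergence also for $\eta=0$. Hence $u_y(\cdot,0)$ is smooth on $\mathcal O$, and by \eqref{subeq} its gradient is $g\circ z^{-1}$. On $\mathcal O$, the measure $\mu_y$ thus has a density, whose value at $z(\zeta)$ is
\[
\frac1{2\pi}\operatorname{tr}\big(dg\,(dz)^{-1}\big)=\frac1{\pi(1-|\gamma|^2)}+O_\gamma(E(\zeta)).
\]
The main term is the density of $\cE_\gamma$. Since $\det dz=1-|\gamma|^2+O(E)$,
\[
1-\dtv(\mu_y,\cE_\gamma)\ge(\mu_y\wedge\cE_\gamma)(\mathcal O)\ge\int_{\mathbb D'}\Big(\frac1\pi-O_\gamma(E)\Big)\ge1-C_\gamma\delta .
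\]
This proves (a).\qed

\subsection*{Proof of Theorem \ref{T4}(b)}

Write $y_n=s_n\pi_{s_n}(\xi_n)$ and $u_n=u_{y_n}$. Let $\ell_n,H_n,\omega_n$ be the functions attached to $(\xi_n,s_n)$. We may assume $s_n\ge3$.

\begin{proof}[Proof of sufficiency]
In view of (a), suppose $|\gamma|=1$. The bounds on \eqref{errors} did not use $|\gamma|<1$. They show that $H_n(\omega)\to H_\infty(\omega):=(1-D)\omega+\Phi_\gamma\zeta$ when $D<1$. Also $G_{\xi_n}(\omega)\to\omega^\dagger$. By \eqref{subeq} and equicontinuity, $G_{y_n}(H_\infty(\omega))\to\omega^\dagger$ for these $\omega$. The points $H_\infty(\omega)$ fill a subset of $\HH$ with nonempty interior, because $dH_\infty\to I$ as $|\omega|\to\infty$. By Vitali's theorem, $G_{y_n}$ converges locally uniformly on $\HH$ to a limit depending only on $\gamma$.

To identify the limit, let $c$ be $\sqrt\gamma$ times a standard semicircular element. The choice $\xi_n=c/\sqrt{s_n}$ satisfies the hypothesis, and then $y_n$ has the $*$-distribution of $c$. So the limit is $G_c$. In general, therefore, $u_n-u_n(q_0)\to u_c-u_c(q_0)$ locally uniformly on $\HH$. By \eqref{W}, the same convergence holds in $L^1_{\rm loc}(\C)$ at $\eta=0$. Taking Laplacians gives $\mu_{y_n}\to\mu_c=\cE_\gamma$ vaguely, hence weakly.
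\end{proof}

For the converse we need to pass information from the compression back to $\xi$.

\begin{lemma}\label{transfer}
Let $s\ge3$, $y=s\pi_s(\xi)$ and $\eps=|F_y(q_0)-q_0|$. If $\eps$ is below an absolute constant, then $|\nabla\ell(0,1)|+|\ell(0,1)-2u_y(q_0)|\le C\eps$.
\end{lemma}

\begin{proof}
The point $\omega=\omega(q_0)$ satisfies $|\omega-q_0|\le\eps$ and $|F_\xi(\omega)-\omega|=\eps/s$. So $G_\xi(\omega)-\omega^\dagger=O(\eps/s)$, that is, $\nabla\ell=O(\eps)$ at $\omega$. By \eqref{subeq},
\[
2u_y(q_0)=\ell(\omega)+2s\log|\omega|-2(s-1)\log|F_\xi(\omega)|=\ell(\omega)+O(\eps).
\]
At $\omega$ we have $M\le2$, so \eqref{der} with $j=1$ gives $\ell_D(0,1)\le2\ell_D(\omega)=O(\eps)$. By Lemma \ref{ell}(a), the second derivatives of $\ell$ are $O(\eps)$ near $(0,1)$. Taylor's formula finishes the proof.
\end{proof}

\begin{proof}[Proof of necessity]
Assume $\mu_{y_n}\to\cE_\gamma$. It is enough to find, inside any subsequence, a further one along which $\delta_\gamma(\xi_n,s_n)\to0$. Put $c_n=\int\log^+(|t|/2)\,d\mu_{y_n}(t)$. The map $t\mapsto\log|\cdot-t|-\log^+(|t|/2)$ is bounded and continuous from $\C$ into $L^1$ of any disc. Therefore
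\begin{equation}\label{L1}
u_n(\cdot,0)-c_n\to U\quad\text{in }L^1_{\rm loc}(\C).
\end{equation}

\smallskip\noindent\textbf{Step 1: The singular values are tight.}
Let $g_n(R)=u_n(0,R)-c_n-\log R$. The bound $|G_{y_n}|\le1/\eta$ and \eqref{W} give $|u_n(0,R)-\av_Ru_n(\cdot,0)|\le17$. For $R\ge2$ we have $0\le\av_RU-\log R+\frac12\le2R^{-2}$. So $\limsup_n|g_n(R)|\le18$ for each $R\ge2$. Since
\[
g_n(2)-g_n(R)=\int_2^R\tilde\ph\Big(\frac{|y_n|^2}{t^2+|y_n|^2}\Big)\frac{dt}t\ \ge\ \log(R/2)\;\tilde\ph\Big(\frac{|y_n|^2}{R^2+|y_n|^2}\Big),
\]
the distributions of the $|y_n|$ are tight.

It follows that the vertical part $\eta\,\tilde\ph((|y_n-z|^2+\eta^2)^{-1})$ of $G_{y_n}$ is locally bounded below, uniformly in $n$. Thus the $F_{y_n}$ are uniformly bounded on compact subsets of $\HH$. By \eqref{pert}, it also follows that $G_{y_n/R}(q)\to q^\dagger$ as $R\to\infty$, uniformly in $n$ and locally uniformly in $q$. Hence, for fixed $\eps\in(0,1)$ and uniformly in $n$,
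\[
\av_Ru_n(\cdot,\eps R)-u_n(0,R)\longrightarrow\av_1\log|(\cdot,\eps)|=-\tfrac12+O(\eps)\qquad(R\to\infty).
\]
Combine this with \eqref{W} and \eqref{L1}, and let $\eps\to0$. We obtain $\lim_{R\to\infty}\limsup_n|g_n(R)|=0$.

\smallskip\noindent\textbf{Step 2: A limit of the concave potentials.}
For large $R$, apply Lemma \ref{transfer} to $\xi_n/R$, whose potential is $\ell_n(\zeta/R,D/R^2)$. By Step 1, $\nabla\ell_n(0,R^{-2})$ is bounded in $n$, and
\[
\lim_{R\to\infty}\limsup_n|\ell_n(0,R^{-2})-2c_n|=0 .
\]
By concavity, $0\le(\ell_n)_D(0,1)\le(\ell_n)_D(0,R^{-2})$. Lemma \ref{ell}(a) now shows that, along a subsequence, $\ell_n-2c_n$ converges locally uniformly on $\cP$ with all derivatives. For the rest of this proof $\ell$ denotes the limit, and $\Theta=D\ell_D$. Inequality \eqref{CS} passes to the limit. The function $f(D)=\ell(0,D)$ is concave and nondecreasing, and $f(0+)=0$. Thus
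\begin{equation}\label{conc}
0\le\Theta(0,D)=Df'(D)\le f(D),
\end{equation}
with equality on the right only if $f$ is linear on $(0,D]$.

\smallskip\noindent\textbf{Step 3: Equations for the limit.}
We may assume that the points $z_{y_n}$ of Lemma \ref{wegner} converge to some $z_\infty\in\C\cup\{\infty\}$. Let $\alpha$ be a complex number with $|\alpha|=1$ and $\re(\gamma\bar\alpha^2)=0$, so that $\langle\alpha,\Phi_\gamma\alpha\rangle=1$. Take $\zeta=t\alpha$, with $t\ne0$ real and so small that $\pm\Phi_\gamma\zeta\ne z_\infty$.

Near $\Phi_\gamma\zeta$, the functions $u_n(\cdot,1/n)-c_n$ are eventually equi-Lipschitz by Lemma \ref{wegner}. By \eqref{W} and \eqref{L1}, they converge there uniformly to $U$. By \eqref{Umin}, $u_n(z,1/n)-\langle\zeta,z\rangle$ has local minima $z_n\to\Phi_\gamma\zeta$. At $q_n=(z_n,1/n)$, the horizontal part of $G_{y_n}$ is exactly $\zeta$, and $|G_{y_n}(q_n)|$ stays bounded by Lemma \ref{wegner}.

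We also need a lower bound on $|G_{y_n}(q_n)|$. Let $\beta_n$ be the unit vector in the direction of the horizontal part of $F_{y_n}(q_n)$, and let $q_n'=q_n+(\beta_n,1)$. By \eqref{mono} and Step 1,
\[
|F_{y_n}(q_n)|\le\langle F_{y_n}(q_n),q_n'-q_n\rangle\le\langle F_{y_n}(q'_n),q_n'-q_n\rangle\le C_1
\]
for large $n$, with $C_1$ independent of $\zeta$. Along a further subsequence, $|G_{y_n}(q_n)|^2$ therefore tends to some $D_\zeta\in[C_1^{-2},\infty)$. If $|t|<1/C_1$, then $(\zeta,D_\zeta)\in\cP$, and the coordinates of $\omega_n(q_n)=F_{y_n}(q_n)+O(1/s_n)$ tend to this point. Pass to the limit in $H_n(\omega_n(q_n))=q_n$ and in \eqref{value}, using \eqref{exact}. At $(\zeta,D_\zeta)$ we get
\begin{equation}\label{limeq}
\Theta=1,\qquad -\ell_{\bar\zeta}=\Phi_\gamma\zeta,\qquad 2U(\Phi_\gamma\zeta)=\ell-\log D_\zeta-2+2t^2 .
\end{equation}
The further subsequence may depend on $\zeta$. This is harmless, since \eqref{limeq} concerns only $\ell$.

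Carry out this construction for $\zeta$ and $-\zeta$ along a common subsequence, and apply \eqref{mono} to the two points $q_n$. In the limit,
\[
2t^2\big(D_\zeta^{-1}+D_{-\zeta}^{-1}\big)\ge|\Phi_\gamma\zeta|^2\ge t^2,
\]
so $\min(D_\zeta,D_{-\zeta})\le4$. Hence there are nonzero real $t_j\to0$ and numbers $D_j\to D_*\in(0,4]$ such that \eqref{limeq} holds at $(t_j\alpha,D_j)$. Letting $j\to\infty$ and using $U(0)=-\frac12$ gives
\begin{equation}\label{center}
D_*f'(D_*)=1,\qquad \ell_{\bar\zeta}(0,D_*)=0,\qquad \log D_*=f(D_*)-1 .
\end{equation}

By \eqref{axis}, the values of $\Theta_D(0,\cdot)$ at any two points are comparable, with constants depending only on those points. So $\Theta_D(0,\cdot)$ is either identically zero or everywhere positive. It is positive, because $\Theta(0,0+)=0$ by \eqref{conc}, while $\Theta(0,D_*)=1$. In particular $D_*$ does not depend on $\alpha$.

\smallskip\noindent\textbf{Step 4: Two opposite inequalities.}
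By \eqref{center} and \eqref{conc}, $\log D_*=f(D_*)-D_*f'(D_*)\ge0$. Thus $D_*\ge1$.

Let $\partial_\alpha$ be the real derivative in $\zeta$ in the direction $\alpha$. The first equation of \eqref{limeq} and the implicit function theorem give $D_j-D_*=-t_jD_*\partial_\alpha\ell_D/\Theta_D+o(t_j)$, with the derivatives taken at $(0,D_*)$. The second gives $\partial_\alpha\ell(t_j\alpha,D_j)=-2t_j$. Dividing by $t_j$, we find at $(0,D_*)$
\[
2=-\partial_\alpha^2\ell+D_*(\partial_\alpha\ell_D)^2/\Theta_D .
\]
The direction $i\alpha$ is also admissible in Step 3. Adding the identities for $\alpha$ and $i\alpha$, and applying \eqref{CS}, we obtain
\[
1=-\ell_{\zeta\bar\zeta}+D_*|\ell_{\bar\zeta D}|^2/\Theta_D\le\ell_D=1/D_* .
\]
Hence $D_*=1$ and $f(1)=f'(1)=1$. This is the equality case of \eqref{conc}, so $f''(1)=0$.

\smallskip\noindent\textbf{Step 5: Conclusion.}
Let $A_n=|\xi_n|^2(1+|\xi_n|^2)^{-1}$. By \eqref{axis}, $s_n\ph(A_n)\to1$ and $s_n\ph(A_n^2)\to0$. Therefore $\sigma_n\le2s_n\ph(A_n)\le3$ for large $n$, and $\kappa_n^2\le4s_n\ph(A_n^2)\to0$. By Lemma \ref{ell}(c), the numbers $m_{1,n},m_{2,n},\sigma_n$ have limits $m_1,m_2,\sigma$, and near $(0,1)$
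\[
\ell_D=\sigma,\qquad -\ell_{\bar\zeta}=m_1+\sigma\zeta+m_2\bar\zeta .
\]
Now \eqref{center} gives $\sigma=1$ and $m_1=0$, and \eqref{limeq} at $(t_j\alpha,D_j)$ gives $m_2=\gamma$. Thus $\delta_\gamma(\xi_n,s_n)\to0$ along the subsequence.
\end{proof}

\subsection*{Proofs of Theorems \ref{T1} and \ref{T3}}

\begin{proof}[Proof of Theorem \ref{T1}]
Take $\xi=x/\sqrt s$ and $L=\ph(|x|^2\min(1,|x|^2/s))\le1$. Then $\kappa^2\le L$. Since $\ph(x)=0$, both $|m_1|$ and $|\sigma-1|$ are at most $\ph(|x|^2\one_{\{|x|>\sqrt s\}})\le L$. By Cauchy--Schwarz, $|m_2-\gamma|\le2L^{1/2}$. So $\delta_\gamma(\xi,s)\le5L^{1/2}$, which tends to $0$ by dominated convergence, and Theorem \ref{T4} applies. The last assertion follows from $\min(1,t)\le t^{(p-2)/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
We use two classical facts \cite[VIII.9, XVII.5]{Fel}. First, for a law $\nu\neq\delta_0$ on $[0,\infty)$, the function $V(r)=\int_{[0,r]}t^2d\nu$ varies slowly if and only if $r^2\nu((r,\infty))=o(V(r))$. In that case $r\int_{(r,\infty)}t\,d\nu$ and $r^{-2}\int_{[0,r]}t^4d\nu$ are also $o(V(r))$, and there are $a_s\to\infty$ with $sV(a_s)/a_s^2\to1$. Second, a law on $\R$ attracted to the normal law has a finite mean, its sums may be centered at their means, and its norming constants satisfy $a_n\to\infty$ and $a_{n+1}/a_n\to1$.

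If (ii) holds, the first fact gives $\delta_\gamma(x_0/a_s,s)\to0$. Theorem \ref{T4}(b) then yields (i) with the stated constants.

Assume (i) and put $\xi_s=(x-b_s)/a_s$. By Theorem \ref{T4}(b), $\delta_\gamma(\xi_s,s)\to0$. Part (a) of that theorem gives the assertion about total variation. Now let $s=n$ be an integer, and let $|\alpha|=1$ with $\re(\gamma\bar\alpha^2)=0$. The self-adjoint variable $\re(\bar\alpha\xi_n^\circ)$ has mean $o(1/n)$, second moment $(\frac12+o(1))/n$ and fourth moment $o(1/n)$. By Lyapunov's theorem, the $n$th classical convolution power of its law tends to $N(0,\frac12)$. It differs from $\re(\bar\alpha\xi_n)$ by an operator of rank $o(1/n)$, so their distribution functions differ uniformly by $o(1/n)$. The same normal limit therefore holds for $\re(\bar\alpha\xi_n)$.

Apply the second fact and the convergence of types theorem to the laws of $\re(\bar\alpha x)$ and $\re(\overline{i\alpha}\,x)$. We get $x\in L^1$, $n(b_n-\ph(x))/a_n\to0$, $a_n\to\infty$ and $a_{n+1}/a_n\to1$. Clearly $x$ is non-scalar. For $r\to\infty$ choose $n=n(r)$ with $a_n/r\to1$. The Brown measure of $n\pi_n(x_0/r)$ is the image of that of $n\pi_n(\xi_n)$ under an affine map tending to the identity, so it tends to $\cE_\gamma$. Theorem \ref{T4}(b) gives $\delta_\gamma(x_0/r,n)\to0$. Hence
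\[
nV(r)/r^2\to1,\qquad n\,\ph(x_r^2)/r^2\to\gamma,\qquad n\,\ph(\one_{\{|x_0|>r\}})\to0 .
\]
By the first fact, (ii) follows.
\end{proof}

\subsection*{Proof of Theorem \ref{T2}}

(a) Let $N_k$ be the nilpotent Jordan block of size $k$. For $j\ge1$ and a large fixed $j_0$, put
\[
k_j=(j+j_0)!,\qquad s_j=e^{k_j},\qquad \eps_j=s_j^{1-p/2}k_j^{-2},\qquad x=cN_2\oplus\bigoplus_{j\ge1}2\sqrt{s_j}\,N_{k_j}.
\]
Give trace $\eps_j/s_j$ to each minimal projection of the $j$th matrix algebra, and give the remaining mass to the summand containing $N_2$. Choose $c>0$ so that $\ph(|x|^2)=1$. Then $\ph(|x|^p)\le c^p+2^p\sum_jk_j^{-1}<\infty$. Since $x$ is unitarily conjugate to $e^{it}x$ for every real $t$, we have $\ph(x)=\ph(x^2)=0$, and the potentials of the compressions are radial in $z$.

Write $k,s,\eps$ for $k_j,s_j,\eps_j$, put $h=\sqrt\eps$, and let $j\to\infty$. As $p<4$, we have $s\eps\to\infty$. Let $\xi=x/\sqrt s$ and $y=s\pi_s(\xi)$. Let $\hat\xi$ be $\xi$ with its $j$th block replaced by zero. For $\hat\xi$ we have $m_1=m_2=0$ and
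\[
|\sigma-1|\le4\sum_{i\ge j}k_i\eps_i=o(h),\qquad \kappa^2\le O(s_{j-1}/s)+\sum_{i>j}k_i\eps_i=o(h^2).
\]
We work on the curve $\tau=h/2$, $\zeta>0$, $1-3h\le D\le1$. There Lemma \ref{ell}(c) shows that the potential of $\hat\xi$ satisfies $\nabla\hat\ell=\nabla\tau+o(h)$.

The potential of $\xi$ is $\ell=\hat\ell+\eps\log d_k$, where $d_k=\det(1-2\bar\zeta N_k-2\zeta N_k^*+4DN_k^*N_k)$. These tridiagonal determinants satisfy $d_0=d_1=1$ and $d_{i+1}=(1+4D)d_i-4|\zeta|^2d_{i-1}$. Near $(\zeta,D)=(1,1)$ the characteristic roots $r_-\approx1$ and $r_+\approx4$ are smooth, and $(1-r_-)(r_+-1)=4\tau$. Solving the recursion gives
\[
d_k=\frac{4r_+^k\,(\tau+\chi)}{(r_+-1)(r_+-r_-)},\qquad \chi=\frac{(r_+-1)^2}4\Big(\frac{r_-}{r_+}\Big)^k .
\]
Both $\chi$ and $\nabla\chi$ are $O(e^{-k})=O(1/s)=o(h^2)$. So $\nabla\log d_k=\nabla\tau/\tau+O(k)$ on the curve, and $\nabla\ell=(1+2h)\nabla\tau+o(h)$. By \eqref{exact}, uniformly on the curve,
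\[
\theta=1-(1+2h)D+o(h),\qquad Z=(1+2h)\zeta+o(h),\qquad \Gamma=\zeta+o(h).
\]
Thus $\theta>0$ at $D=1-3h$ and $\theta<0$ at $D=1$. At the first zero of $\theta$ we have $D=1-2h+o(h)$ and $\zeta^2=1-\frac52h+o(h)$. Hence, at that point,
\[
|Z|^2=1+\tfrac32h+o(h)>1,\qquad \langle Z,\Gamma\rangle=1-\tfrac12h+o(h).
\]

The function $u_y(\cdot,\eta)$ is radial and subharmonic, hence convex in $\log|z|$. So for $1<r<|z|$ and $\eta>0$,
\[
\frac{u_y(r,\eta)-u_y(1,\eta)}{\log r}\le\langle z,G_y(z,\eta)\rangle .
\]
Fix $1<r<|Z|$, take $(z,\eta)=H(\omega)$, and let $\omega$ approach the first zero along the part of the curve where $\theta>0$. The right side tends to $\langle Z,\Gamma\rangle$ by \eqref{subeq}. By Jensen's formula, the limit of the left side is at least $\mu_y(\{|z|\le1\})$. Therefore $\mu_y(\{|z|>1\})\ge h/3$ for large $j$. Since $h=s^{-(p-2)/4}/\log s$, this proves (a).

(b) Let $x$ be a unitary whose spectral measure is uniform on the cube roots of unity, and let $y=\sqrt s\,\pi_s(x)$. The cumulants of $(x,x^*)$ of order $n$ are at most $16^n$ in modulus and vanish for $n=1$. Those of $(y,y^*)$ are $s^{1-n/2}$ times as large, so $\|y\|\le64$ by the moment-cumulant formula. Finally, $\int z^3d\mu_s=\tilde\ph(y^3)=s^{-1/2}$, whereas $\int z^3d\cE_0=0$. Hence $s^{-1/2}\le2\cdot64^3\,\dtv(\mu_s,\cE_0)$.\qed

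\appendix
\section{Proof of Proposition \ref{sub}}\label{app}

\noindent\textbf{Bounded variables.}
The $M_2(\C)$-valued cumulants of $X_a$ are linear in the scalar cumulants of $(a,a^*)$. The matrix-valued $R$-transform built from them satisfies $\mathbf G_a(g^{-1}+\mathbf R_a(g))=g$ for small invertible $g$, and $b=\mathbf G_a(b)^{-1}+\mathbf R_a(\mathbf G_a(b))$ for small $b^{-1}$ \cite[Chapters 9, 10]{MS}. Thus $\mathbf R_y=s\mathbf R_\xi$. The function $\Omega(b)=(b+(s-1)\mathbf G_y(b)^{-1})/s$ is an analytic self-map of the matrix upper half-plane. For small $b^{-1}$ it equals $\mathbf G_y(b)^{-1}+\mathbf R_\xi(\mathbf G_y(b))$. So $\mathbf G_\xi\circ\Omega=\mathbf G_y$ there, and everywhere by analytic continuation. By \eqref{herm},
\begin{equation}\label{A1}
G_\xi(\omega(q))=G_y(q),\qquad\text{and hence}\qquad H(\omega(q))=q .
\end{equation}
We have $s\,d\omega=dq+(s-1)\,dF_y$ and $d\log|G_y|=-\langle G_y,dF_y\rangle$. So the two sides of
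\begin{equation}\label{A2}
u_y(q)=s\,u_\xi(\omega(q))+(s-1)\log|G_y(q)|
\end{equation}
have the same differential. Both are $\log\eta+o(1)$ at $q=(0,\eta)$ as $\eta\to\infty$, so they are equal.

Next write $X_\xi=\left(\begin{smallmatrix}X_0&T^*\\T&X_1\end{smallmatrix}\right)$ with respect to $\C^2\otimes L^2(\cA)=\C^2\oplus(\C^2\otimes1^\perp)$. For $\omega=(w,v)$ let $\mathcal R_\omega=(B(\omega)-X_1)^{-1}$. This operator is normal, since $B(\omega)-X_1$ has imaginary part $v$. Put $\psi(\omega)=F_\xi(\omega)-\omega$, with vertical part $\psi_3$. The Schur complement formula gives $B(\psi(\omega))=-X_0-T^*\mathcal R_\omega T$. Taking imaginary parts, we get $\|\mathcal R_\omega T\|^2=\|\mathcal R_\omega^*T\|^2=\psi_3(\omega)/v$. The resolvent identity then gives
\begin{equation}\label{A3}
\psi_3\ge0,\qquad |\psi(\omega)-\psi(\omega')|^2\le\frac{\psi_3(\omega)\psi_3(\omega')}{vv'}\,|\omega-\omega'|^2 .
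\end{equation}

\smallskip\noindent\textbf{Unbounded variables.}
Let $\xi_k=\xi\one_{\{|\xi|\le k\}}$ and $y_k=s\pi_s(\xi_k)$. The ranks of $\xi-\xi_k$ and $y-y_k$ tend to zero. By \eqref{pert}, $G_{\xi_k}\to G_\xi$ and $G_{y_k}\to G_y$ locally uniformly. The bound $\tilde\ph(\one_{\{|y_k|>t\}})\le s\,\ph(\one_{\{|\xi|>t/s\}})$ makes $\log(1+|y_k|^2)$ uniformly integrable. So $u_{y_k}\to u_y$ at $q_0$, and hence locally uniformly. Likewise $u_{\xi_k}\to u_\xi$. Thus \eqref{A1}--\eqref{A3} hold for every $\xi\in\cA^\Delta$.

For integer $s$, the same rank and tail bounds hold for a sum of $s$ free copies of $\xi_k$, which has the cumulants of $y_k$. The sum of $s$ free copies of $\xi$ therefore has potential $u_y$, and so has the Brown measure of $y$.

\smallskip\noindent\textbf{Injectivity and monotonicity.}
We have $H(\omega)=\omega-(s-1)\psi(\omega)$. If $H(\omega)\in\HH$, then $(s-1)\psi_3(\omega)<v$. So for distinct $\omega,\omega'$ with images $q,q'\in\HH$, inequality \eqref{A3} gives
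\[
|(\omega-\omega')-(q-q')|<|\omega-\omega'| .
\]
In particular $q\ne q'$. With \eqref{A1} and \eqref{A2}, this proves bijectivity and \eqref{subeq}. Squaring gives $\langle\omega-\omega',q-q'\rangle\ge\frac12|q-q'|^2$. Since $F_y(q)=(s\omega(q)-q)/(s-1)$, the left side of \eqref{mono} is at least $\frac{s-2}{2(s-1)}|q-q'|^2$. This proves \eqref{mono} for $s\ge3$.\qed

\end{document}
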